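\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\mbf}[1]{\boldsymbol{#1}}
\newcommand{\mbb}{\mathbb}
\newcommand{\ov}{\overline}
\newcommand{\un}{\underline}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tl}{^{\sim}}
\DeclareMathOperator{\sti}{sti}
\DeclareMathOperator{\dual}{dual}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\midp}{mid}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\clip}{clip}

\title{\bf Formal solutions of interval linear systems\\
with a contractive splitting, at a cost\\
independent of the contraction factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

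\begin{abstract}
We study formal solutions of interval linear $n\times n$-systems
$\mbf{A}x=\mbf{b}$ in Kaucher arithmetic under the spectral condition that
guarantees convergence of stationary splitting methods. Every interval
$H$-matrix satisfies this condition, however its proper, improper and
zero-containing entries are mixed. Given such a splitting, we approximate the
formal solution with relative error $\varepsilon$, in a weighted maximum norm,
in $\mathrm{poly}(n)\log(2/\varepsilon)$ arithmetic operations. We find it
exactly in $\mathrm{poly}(n)\log(2/\delta)$ operations, where $\delta$ is the
least nonzero relative asymmetry of an entry whose endpoints have opposite
signs. Neither bound depends on $\mbf{b}$ or on how close the spectral radius
is to one. The exact algorithm is thus strongly polynomial when
$\delta\geq 2^{-\mathrm{poly}(n)}$, in particular for floating-point matrices
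of fixed precision with arbitrary exponents. If the spectral condition is
replaced by absolute regularity of all point matrices in $\mbf{A}$, finding a
formal solution becomes PPAD-hard.
\end{abstract}


\section{Introduction}

This paper concerns the interval systems of linear equations
\begin{equation}
\label{System}
\mbf{A}x=\mbf{b},
\end{equation}
in which the entries of the $n\times n$-matrix $\mbf{A}=(\mbf{a}_{ij})$ and of
the vector $\mbf{b}$ belong to Kaucher complete interval arithmetic $\mbb{KR}$
\cite{Kaucher}. We also treat the fixed-point form
\begin{equation}
\label{FixedForm}
x=\mbf{C}x+\mbf{d}.
\end{equation}

\begin{definition}
A vector $\mbf{x}\in\mbb{KR}^n$ is a \textsl{formal solution} of
\eqref{System} or \eqref{FixedForm} if the two sides of the system, evaluated
at $\mbf{x}$ in $\mbb{KR}$, coincide.
\end{definition}

Formal solutions give inner and outer estimates for the solution sets of
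interval systems \cite{SharySurvey}. A.\,Lakeyev showed that computing them is
NP-hard in general \cite{Lakeyev}. Two kinds of numerical methods are in use,
and S.\,Shary compares them in \cite{Shary}. The subdifferential Newton method
is fast in practice, but its convergence theorem in \cite{Shary} needs a
sufficiently narrow matrix, each row of which is entirely proper or entirely
improper. Stationary iterations \cite{Kupriyanova,Markov,Shary} admit
arbitrary entries and converge when a certain spectral radius $\rho$ is less
than one. They do not terminate in general, and halving the error may take on
the order of $1/(1-\rho)$ steps. For this reason \cite{Shary} regards the
reduction of $\rho$ as the central task in designing such methods.

Our purpose is to show that, once a splitting with $\rho<1$ is known, the
value of $\rho$ is irrelevant to the arithmetic complexity of the problem.
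Theorem~\ref{MainTheo} covers the whole domain of both convergence theorems
for splitting methods in \cite{Shary}. On that domain, each binary digit of
the solution, in a weighted maximum norm, costs a number of operations
polynomial in $n$ alone. The exact solution costs
$\mathrm{poly}(n)\log(2/\delta)$ operations, where $\delta$ is small only if
some entry of $\mbf{A}$ is nearly, but not exactly, symmetric about zero. We
have not been able to remove this last factor.

The closest earlier results are of two types. First, the polynomial-time
algorithm of OpenAI for maximum-norm contractions, as presented by
J.\,Fearnley \cite{Fearnley} and refined by C.\,Comin \cite{Comin}, can be
applied to the splitting iteration. Its operation bound grows with
$\log\bigl(1/(1-\rho)\bigr)$. T.\,Lu, H.\,Xiao and Q.\,Fang \cite{LuXiaoFang}
obtain bounds free of the numerical data for games with a fixed number of
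random positions. In our problem, every equation plays the part of such a
position.

Second, if no entry of $\mbf{A}$ has endpoints of opposite signs, then
\eqref{System} is an absolute value equation for the endpoints. The equation
$z=S|z|+c$ with $\rho(|S|)<1$ is solvable in time polynomial in the length of
its data (see \cite{Overview}). M.\,Radons and S.\,Rump \cite{RadonsRump}
solve it in $n+1$ Newton steps when $\|S\|_\infty<1/2$. C.\,Chen and Y.\,Xia
\cite{ChenXia} need at most $n\,2^{1+4r/(1-r)^2}$ pivots when
$\|S\|_\infty\leq r<1$. The main difficulty for us lies outside this setting.
Multiplication by an interval with endpoints of opposite signs chooses between
the two endpoints of the unknown. Componentwise Lipschitz estimates count both
choices, which may turn $\rho$ into $2\rho$.

We overcome this in two stages. In the plane of an interval's endpoints, the
maximum norm equals the sum norm of the midpoint and the radius. Using both
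descriptions, we solve exactly the systems in which all entries with endpoints
of opposite signs are symmetric about zero (Section~\ref{DirectSect}). We then
show that one auxiliary problem of this kind halves the error for a general
system (Section~\ref{HalvingSect}). Section~\ref{HardSect} proves that
absolute regularity of all point matrices in $\mbf{A}$, without the spectral
condition, leaves the problem PPAD-hard.

Interval objects are set in bold. We write $s^+=\max\{s,0\}$ and
$s^-=\max\{-s,0\}$, and $\one$ is the vector of ones. Moduli, maxima and
inequalities are understood entrywise, and $\|\cdot\|$ is the maximum norm or
the matrix norm it induces.


\section{Kaucher interval arithmetic}

We recall the facts that will be used; see \cite[\S\S\,2--3]{Shary}. An
element of $\mbb{KR}$ is a pair $\mbf{a}=[\un{\mbf{a}},\ov{\mbf{a}}]$ of real
numbers in either order. It is \emph{proper} if
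$\un{\mbf{a}}\leq\ov{\mbf{a}}$, and \emph{balanced} if
$\un{\mbf{a}}=-\ov{\mbf{a}}$. We call it \emph{straddling} if
$\un{\mbf{a}}\,\ov{\mbf{a}}<0$. Further,
\[
|\mbf{a}|=\max\{|\un{\mbf{a}}|,|\ov{\mbf{a}}|\},\quad
\midp\mbf{a}=\tfrac12(\ov{\mbf{a}}+\un{\mbf{a}}),\quad
\rad\mbf{a}=\tfrac12(\ov{\mbf{a}}-\un{\mbf{a}}),\quad
\dual\mbf{a}=[\ov{\mbf{a}},\un{\mbf{a}}].
\]

The standard immersion $\sti\mbf{x}=(u,v)=(-\un{\mbf{x}},\ov{\mbf{x}})$
identifies the additive group of $\mbb{KR}$ with $\mbb{R}^2$, and
$\dist(\mbf{x},\mbf{x}')=\|\sti\mbf{x}-\sti\mbf{x}'\|$. Multiplication by $-1$
becomes $(u,v)\mapsto(v,u)$, and dualization becomes $(u,v)\mapsto(-v,-u)$.
Both are linear isometries. The midpoint $m=(v-u)/2$ and the radius
$r=(v+u)/2$ satisfy
\begin{equation}
\label{TwoNorms}
\max\{|u|,|v|\}=|m|+|r|.
\end{equation}

Lakeyev's formulas for the product give
\begin{align}
\sti(\mbf{a}\mbf{x})&=
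 \bigl(\ov{\mbf{a}}u^+-\un{\mbf{a}}u^-,\
       \ov{\mbf{a}}v^+-\un{\mbf{a}}v^-\bigr)
 &&\text{if }\un{\mbf{a}},\ov{\mbf{a}}\geq0,\label{ProdSign}\\
\sti(\mbf{a}\mbf{x})&=
 \bigl(\max\{u^+,\alpha v^+\},\ \max\{v^+,\alpha u^+\}\bigr)
 &&\text{if }\mbf{a}=[-\alpha,1],\ 0<\alpha\leq1.\label{ProdStrad}
\end{align}
All other products reduce to these by the identities
$(\lambda\mbf{a})\mbf{x}=\lambda(\mbf{a}\mbf{x})$, $\lambda\in\mbb{R}$, and
$(\dual\mbf{a})\mbf{x}=\dual(\mbf{a}\cdot\dual\mbf{x})$. Indeed, a straddling
interval $\mbf{a}$ equals $\pm|\mbf{a}|\,[-\alpha,1]$ or its dual, where
\[
1-\alpha=|\un{\mbf{a}}+\ov{\mbf{a}}|\,/\,|\mbf{a}|.
\]
We call this number the \emph{asymmetry} of $\mbf{a}$. By $\delta(\mbf{A})$ we
denote the least nonzero asymmetry of a straddling entry of $\mbf{A}$, or $1$
if there is none.

Multiplication by a point matrix $G$ is linear in the immersed coordinates. If
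all the $u_j$ are listed before all the $v_j$, it is given by the extended
multiplier matrix
\[
G\tl=\begin{pmatrix}G^+&G^-\\ G^-&G^+\end{pmatrix}.
\]
It acts as $G$ on midpoints and as $|G|$ on radii. The matrix $G$ is
\emph{absolutely regular} if both $G$ and $|G|$ are nonsingular. In that case,
let $V_{ik}$ be the $2\times2$-block of $(G\tl)^{-1}$ that maps the $k$-th
interval component to the $i$-th one. By \eqref{TwoNorms}, the norms
$\|V_{ik}\|$ form the matrix
\[
K_G=\max\bigl\{\,|G^{-1}|,\ \bigl|\,|G|^{-1}\bigr|\,\bigr\}.
\]


\section{Theory}

\subsection{Contractive splittings}

\begin{definition}
\label{SplitDefi}
An absolutely regular point matrix $G=(g_{ij})$ gives a \textsl{contractive
splitting} of $\mbf{A}$ if $g_{ij}\un{\mbf{a}}_{ij}\geq0$ and
$g_{ij}\ov{\mbf{a}}_{ij}\geq0$ for all $i,j$, and the matrix
$P=K_G\,|\mbf{A}-G|$ has spectral radius $\rho(P)<1$.
\end{definition}

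As usual, $\mbf{A}$ is an \emph{$H$-matrix} if
$\un{\mbf{a}}_{ii}\ov{\mbf{a}}_{ii}>0$ for all $i$ and, for some vector $w>0$,
\begin{equation}
\label{HMatrix}
\langle\mbf{a}_{ii}\rangle\,w_i>\sum_{j\neq i}|\mbf{a}_{ij}|\,w_j,
\qquad i=1,\ldots,n,
\end{equation}
where $\langle\mbf{a}_{ii}\rangle=
\min\{|\un{\mbf{a}}_{ii}|,|\ov{\mbf{a}}_{ii}|\}$.

\begin{proposition}
Every $H$-matrix has an explicit contractive splitting. So does every matrix
satisfying the hypothesis of either convergence theorem in
\cite[\S\S\,5.2--5.3]{Shary}.
\end{proposition}

\begin{proof}
For an $H$-matrix, let $G$ be diagonal, with $g_{ii}$ the endpoint of
$\mbf{a}_{ii}$ of larger modulus. Then
$|\mbf{a}_{ii}-g_{ii}|=|\mbf{a}_{ii}|-\langle\mbf{a}_{ii}\rangle$, and
\eqref{HMatrix} says that $Pw<w$.

The matrices $G$ of \cite[\S\,5.2]{Shary} satisfy our sign conditions, and the
hypothesis there is that $|(G\tl)^{-1}|\,|\mbf{A}-G|\tl$ has spectral radius
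less than one. This matrix maps any vector $(w,w)$ to $(Pw,Pw)$, so
$\rho(P)<1$.

The hypothesis of \cite[\S\,5.3]{Shary} is $\rho((I-DL)^{-1}DR)<1$. Here $L$
and $R$ are the strictly lower and upper triangular parts of $|\mbf{A}|$, and
$D$ is diagonal with entries $1/\langle\mbf{a}_{ii}\rangle$. Neumann series
give $(I-DL-DR)^{-1}\geq I$, so \eqref{HMatrix} holds for
$w=(I-DL-DR)^{-1}\one$.
\end{proof}

Definition~\ref{SplitDefi} also covers nonnegative strongly regular matrices,
with $G=\midp\mbf{A}$. We now state the main result. An \emph{operation} is an
exact addition, subtraction, multiplication, division or comparison of real
numbers.

\begin{theorem}
\label{MainTheo}
There are deterministic algorithms and a polynomial $p$ with the following
property. Suppose we are given $\mbf{A}\in\mbb{KR}^{n\times n}$, a contractive
splitting of $\mbf{A}$, a vector $w>0$ with $Pw<w$ (for instance,
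$w=(I-P)^{-1}\one$), and any $\mbf{b}\in\mbb{KR}^n$. Then \eqref{System} has a
unique formal solution $\mbf{x}^*$, and
\begin{itemize}
\item[\rm(a)] for $0<\varepsilon<1$, at most $p(n)\log_2(2/\varepsilon)$
operations produce a vector $\mbf{x}$ such that
\[
\max_i\frac{\dist(\mbf{x}_i,\mbf{x}_i^*)}{w_i}
\ \leq\ \varepsilon\,\max_i\frac{|\mbf{x}_i^*|}{w_i};
\]
\item[\rm(b)] at most $p(n)\log_2\bigl(2/\delta(\mbf{A})\bigr)$ operations
produce $\mbf{x}^*$ exactly.
\end{itemize}
For rational input, all intermediate numbers have length polynomial in the
length of the input. The same holds for \eqref{FixedForm} when
$\rho(|\mbf{C}|)<1$, with $P=|\mbf{C}|$ and with $\delta(\mbf{C})$ in place of
$\delta(\mbf{A})$.
\end{theorem}

If the endpoints of the straddling entries have at most $\mu$ significant
binary digits, then $\delta(\mbf{A})\geq2^{-\mu}$, whatever their exponents.
If all straddling entries are balanced, then $\delta(\mbf{A})=1$. The other
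entries and the right-hand side do not affect the bound.

Existence and uniqueness follow from the contraction principle, as in
\cite{Shary}. The proof of the bounds will be completed in
Section~\ref{HalvingSect}.

\subsection{Networks of planar gates}

The algorithms modify the system in ways that interval notation does not
express, so we pass to a wider class of equations.

\begin{definition}
A \textsl{gate} is a mapping $\varphi:\mbb{R}^2\to\mbb{R}^2$ of one of three
kinds:
\begin{itemize}
\item an \textsl{affine} mapping whose linear part has norm at most one;
\item a \textsl{bend}
$(u,v)\mapsto\bigl(\kappa+\beta(u-\kappa)+\gamma|u-\kappa|,\ v\bigr)$, where
$|\beta|+|\gamma|\leq1$;
\item a \textsl{switch}
$(u,v)\mapsto\bigl(\max\{u,\alpha v+\kappa\},\ v\bigr)$, where
$0<\alpha\leq1$.
\end{itemize}
A switch is \textsl{balanced} if $\alpha=1$, and \textsl{oblique} otherwise.
A \textsl{network} with $N$ nodes is a system
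\begin{equation}
\label{Network}
y_i=T_i(y):=c_i+\sum_{j=1}^N L_{ij}\,\varphi_j(y_j),\qquad i=1,\ldots,N,
\end{equation}
in unknowns $y_i=(u_i,v_i)\in\mbb{R}^2$. Here the $\varphi_j$ are gates and
the $L_{ij}$ are $2\times2$-matrices whose norms $\lambda_{ij}=\|L_{ij}\|$
form a matrix $\Lambda$ with $\rho(\Lambda)<1$. The network is
\textsl{normalized} if $\Lambda\one\leq\one$.
\end{definition}

All gates are nonexpansive. The vector $\omega=(I-\Lambda)^{-1}\one$ is
positive and satisfies $\Lambda\omega<\omega$. Dividing each $y_i$ by
$\omega_i$ preserves the kinds of the gates and makes all row sums of
$\Lambda$ less than one. Hence a network has a unique solution, which we
denote by $y^*$. It does not change if $\varphi_j$ is replaced by a gate with
the same value at $y_j^*$.

\begin{proposition}
\label{ReducePropo}
Under the assumptions of Theorem~\ref{MainTheo}, the interval system is
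equivalent to a normalized network with at most $n+4n^2$ nodes, constructed in
polynomially many operations. Its solution satisfies
$y_i^*=\sti(\mbf{x}_i^*)/w_i$ for $i\leq n$, and
$\|y^*\|=\max_i|\mbf{x}_i^*|/w_i$. For each oblique switch, $1-\alpha$ is the
asymmetry of a straddling entry of the matrix.
\end{proposition}

\begin{proof}
For an entry $\mbf{a}=\mbf{a}_{kj}$ and $g=g_{kj}$, define
$\psi_{kj}(\sti\mbf{x})=\sti(\mbf{a}\mbf{x})-\sti(g\mbf{x})$. We claim that
$\psi_{kj}$ is $|\mbf{a}-g|$ times a composition of linear isometries and at
most four gates with $\kappa=0$.

If $\mbf{a}$ is not straddling, a common change of sign makes $\mbf{a}$ and
$g$ nonnegative. By \eqref{ProdSign}, each coordinate is then transformed by a
function with slopes $\ov{\mbf{a}}-g$ and $\un{\mbf{a}}-g$ on the two
half-axes. After division by $|\mbf{a}-g|$, this takes two bends. Entries with
$|\mbf{a}-g|=0$ are omitted.

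If $\mbf{a}$ is straddling, then $g=0$, and it suffices to consider
\eqref{ProdStrad}. This mapping is computed by the successive assignments
\[
u\gets u^+,\qquad v\gets v^+,\qquad
u\gets\max\{u,\alpha v\},\qquad v\gets\max\{v,\alpha u\},
\]
because $\alpha^2v^+\leq v^+$. The claim follows.

In the unknowns $y_i=\sti(\mbf{x}_i)/w_i$, system \eqref{System} reads
\[
y_i=\frac1{w_i}\sum_k V_{ik}\sti\mbf{b}_k
   -\sum_{k,j}\frac{w_j}{w_i}\,V_{ik}\,\psi_{kj}(y_j).
\]
Give these $n$ nodes the identity gate, and make the argument of each gate in
each $\psi_{kj}$ a new node. The row of $\Lambda$ for a new node has a single
nonzero entry, equal to one. The row for $i\leq n$ has sum $(Pw)_i/w_i<1$.
Thus $\Lambda\one\leq\one$ and $\Lambda^5\one<\one$, so we have a normalized
network. The gates fix the origin, and so the new nodes do not increase
$\|y^*\|$. For \eqref{FixedForm}, use $g=0$ for every entry and the equations
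$y_i=\sti(\mbf{d}_i)/w_i+\sum_j(w_j/w_i)\psi_{ij}(y_j)$.
\end{proof}

Our error estimates will come from the following maximum principle, in which
the size of $1-\rho(\Lambda)$ plays no part.

\begin{lemma}
\label{MaxLemma}
For a normalized network, let $t\geq0$ and $e\in\mbb{R}^N$ satisfy
\[
e_i\leq\max\Bigl\{t,\ \sum_j\lambda_{ij}\max\{e_j,t\}\Bigr\},
\qquad i=1,\ldots,N.
\]
Then $e\leq t\one$.
\end{lemma}

\begin{proof}
Put $d=(e-t\one)^+$. Since $\max\{e_j,t\}=t+d_j$ and $\Lambda\one\leq\one$, we
have $0\leq d\leq\Lambda d$. As $\rho(\Lambda)<1$, this forces $d=0$.
\end{proof}

\subsection{Linear algorithms and parametric search}

The \emph{offsets} of a network are the vectors $c_i$, the numbers $\kappa$
and the constant terms of its affine gates. The remaining data are its
\emph{coefficients}. Starting vectors and radii supplied to an algorithm also
count as offsets.

We call an algorithm \emph{linear} if it works with numbers of two sorts.
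Those of the first sort are computed from the coefficients. Those of the
second sort are obtained from the offsets by addition, subtraction and
multiplication by numbers of the first sort. The algorithm may branch on the
sign of any number. On each branch, a number of the second sort is thus a
linear form in the offsets.

A linear algorithm is \emph{efficient} if it makes polynomially many
operations in $N$ and if, for rational coefficients, the numbers of the first
sort and the coefficients of these linear forms have length polynomial in the
total length of the coefficients. Gaussian elimination, with the right-hand
side as the offset, is an example. When several efficient algorithms are run
in succession and only offsets are passed on, the linear forms are composed,
and their lengths grow polynomially in the number of runs.

The next statement is N.\,Megiddo's parametric search \cite{Megiddo}, in a form
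that does not assume monotonicity.

\begin{lemma}
\label{SearchLemma}
Suppose that an efficient linear algorithm has a number $t$ among its offsets
and answers ``yes'' or ``no''. Let it answer ``no'' at $t=a$ and ``yes'' at
$t=b>a$. Then an efficient linear algorithm finds a point $t_0\in[a,b]$ lying
in the closures of both the ``yes'' set and the ``no'' set in $[a,b]$.
\end{lemma}

\begin{proof}
Run the algorithm with an indeterminate $t\in(a,b)$, storing each number of
the second sort as $\ell+\nu t$, where $\nu$ is of the first sort. When the
sign of such a number is needed, check whether $\nu\neq0$ and the root
$-\ell/\nu$ lies in $(a,b)$. If so, run the algorithm at this root, and let
the root replace $a$ if the answer is ``no'', or $b$ if it is ``yes''. The
required sign is now constant on $(a,b)$, and the symbolic run continues.

At the end, the answer is constant on $(a,b)$. Return $a$ if it is ``yes'' and
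$b$ otherwise. If one run takes $M$ operations, the search takes $O(M^2)$.
Each root is a linear form obtained from the symbolic run, so the search is
linear and the lengths remain polynomial.
\end{proof}


\section{Direct methods for networks without oblique switches}
\label{DirectSect}

\subsection{Balanced switches}

We first use the right-hand side of \eqref{TwoNorms}. Each unknown is enclosed
in a rectangle with sides parallel to the midpoint and radius axes, and the
rectangles are shrunk to points. Doubling the unknowns to make a system
monotone is a classical device \cite{Collatz}. The path is then followed as in
the monotone pivoting methods for complementarity problems
\cite{PangChandra}.

\begin{proposition}
\label{BalancedPropo}
Networks whose gates are affine mappings and balanced switches are solved
exactly by an efficient linear algorithm.
\end{proposition}

\begin{proof}
In the coordinates $(m,r)$, a balanced switch acts as
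\[
(m,r)\mapsto\bigl(-\kappa/2-s^-,\ r+s^+\bigr),\qquad s=m+\kappa/2.
\]
For an affine gate put $s=m$. Collect the numbers $s_j,r_j$ in a vector
$\xi\in\mbb{R}^{2N}$. The output of any gate is a constant plus a linear
combination of $s^+,s^-,r^+,r^-$ with vector coefficients of norm at most one.
Therefore the network takes the form
\begin{equation}
\label{Separable}
\xi=h+Q\xi^+-R\xi^-.
\end{equation}
Consider a column of $Q$ or $R$ belonging to node $j$. By \eqref{TwoNorms},
the moduli of its two entries belonging to node $i$ add up to at most
$\lambda_{ij}$. The positive row vector $\one^\top(I-\Lambda)^{-1}$ decreases
strictly under multiplication by $\Lambda$. Repeating each of its components
twice, we obtain $\pi>0$ with
\[
\pi^\top|Q|<\pi^\top,\qquad \pi^\top|R|<\pi^\top.
\]

For $t\geq0$, consider the following equation in $z=(z',z'')\in\mbb{R}^{4N}$:
\begin{equation}
\label{Doubled}
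z=\binom{-h}{h}+t\one
 +Q\tl\binom{\min\{z',0\}}{\max\{z'',0\}}
 +R\tl\binom{\max\{z',0\}}{\min\{z'',0\}}.
\end{equation}
For an index set $J$, let $O_J$ be the orthant in which $z_k\leq0$ for
$k\in J$ and $z_k\geq0$ for $k\notin J$. On $O_J$, the last two terms of
\eqref{Doubled} equal $W_Jz$, where each column of $W_J$ is the corresponding
column of $Q\tl$ or $R\tl$. Hence $W_J\geq0$ and
$(\pi^\top,\pi^\top)W_J<(\pi^\top,\pi^\top)$. The right-hand side of
\eqref{Doubled} is continuous, so it is a contraction in a weighted sum norm,
and there is a unique solution $z(t)$. Substitution shows that
$z(0)=(-\xi,\xi)$, where $\xi$ solves \eqref{Separable}.

Define
\[
z^J(t)=(I-W_J)^{-1}\Bigl(\binom{-h}{h}+t\one\Bigr).
\]
Since $(I-W_J)^{-1}\geq I$, all components of $z^J(t)$ increase strictly with
$t$. Also, $z^J(t)=z(t)$ whenever $z^J(t)\in O_J$.

Start with $J=\varnothing$. We maintain the property that $z^J(t')\in O_J$ for
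some $t'>0$; initially any large $t'$ will do. Let $t_J\leq t'$ be the largest
root of a component $z_k^J$ with $k\notin J$, or $-\infty$ if there is no such
component. By monotonicity, $z^J(t)\in O_J$ for $t_J\leq t\leq t'$. If
$t_J\leq0$, return $z^J(0)$. Otherwise add to $J$ an index $k$ whose root is
$t_J$. The point $z(t_J)$ lies in the new orthant as well, so the property
holds with $t'=t_J$.

There are at most $4N$ additions. The matrices $W_J$ and the slopes of $z^J$
depend only on $J$ and on the coefficients. Hence the algorithm is linear and
efficient.
\end{proof}

\subsection{Elimination of bends}

A bend is not separable in the midpoint and the radius. We handle it with the
left-hand side of \eqref{TwoNorms}, that is, with squares in place of
rectangles.

\begin{proposition}
\label{BendPropo}
Networks without oblique switches are solved exactly by an efficient linear
algorithm.
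\end{proposition}

\begin{proof}
Rescale the network so that $\Lambda\one\leq q\one$ with $q<1$. It suffices to
show how to replace one bend by an affine gate without changing $y^*$. After
at most $N$ replacements, Proposition~\ref{BalancedPropo} applies.

For $t\geq0$, replace $|u-\kappa|$ by $t$ in every bend. The solution $y(t)$
of the resulting network is computed by Proposition~\ref{BalancedPropo}.
Each new gate is nonexpansive as a function of the triple $(u,v,t)$. So
Lemma~\ref{MaxLemma} gives $\|y(t)-y(t')\|\leq|t-t'|$, and substituting this
into the equations improves the bound to $q|t-t'|$. Thus the function
\[
f(t)=\max_{j:\ \varphi_j\text{ is a bend}}|u_j(t)-\kappa_j|-t
\]
is continuous and strictly decreasing, with $f(0)\geq0$ and
$f\bigl(f(0)/(1-q)\bigr)\leq0$. Its root $t_0$ is either zero or is found by
Lemma~\ref{SearchLemma}, applied to the test $f(t)\leq0$.

Put $e_j=\|y_j(t_0)-y_j^*\|$. For each bend, $|u_j(t_0)-\kappa_j|\leq t_0$
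implies
\[
-e_j\ \leq\ t_0-|u_j^*-\kappa_j|\ \leq\ t_0.
\]
The first output of the modified gate at $y_j(t_0)$ therefore differs from
that of the bend at $y_j^*$ by at most
\[
|\beta_j|\,e_j+|\gamma_j|\max\{e_j,t_0\}\leq\max\{e_j,t_0\}.
\]
All other outputs at a node $j$ differ by at most $e_j$.
Lemma~\ref{MaxLemma} now gives $\|y(t_0)-y^*\|\leq t_0$.

Since $f(t_0)=0$, some bend has $u_j(t_0)-\kappa_j=st_0$ with $s=\pm1$. It
follows that $s(u_j^*-\kappa_j)\geq0$. In this bend we may replace
$|u-\kappa_j|$ by $s(u-\kappa_j)$, which makes it affine.
\end{proof}


\section{The halving method}
\label{HalvingSect}

In this section the network is normalized and may contain gates of all kinds.

\subsection{One step of the method}

Let a vector $y^\circ$ and a radius $t>0$ be given. Write
$\alpha v=v-(1-\alpha)v$ in each oblique switch, and freeze the last term at
$y^\circ$. This gives the \emph{balanced} switch
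\[
\varphi_j^\circ(u,v)=
\bigl(\max\{u,\ v-(1-\alpha_j)v_j^\circ+\kappa_j\},\ v\bigr).
\]
For the other gates put $\varphi_j^\circ=\varphi_j$. Freezing alone may move
the solution very far (see Example~\ref{ProjExample}), so we also confine the
unknowns to a box. Let $\Pi_i$ be the coordinatewise projection onto the
square $\|y_i-y_i^\circ\|\leq t$, and consider the equations
\begin{equation}
\label{Step}
y_i=\Pi_i\Bigl(c_i+\sum_jL_{ij}\,\varphi_j^\circ(y_j)\Bigr),
\qquad i=1,\ldots,N.
\end{equation}
Clipped fixed points are also used, for policy improvement, in
\cite{LuXiaoFang}.

\begin{proposition}
\label{StepPropo}
System \eqref{Step} has a unique solution $S_t(y^\circ)$, which is computed by
an efficient linear algorithm. It satisfies
\begin{equation}
\label{Halving}
\|S_t(y^\circ)-y^*\|\ \leq\ \max\bigl\{\,t,\ \|y^\circ-y^*\|-t\,\bigr\}.
\end{equation}
In particular, an error of at most $2t$ is reduced to an error of at most $t$.
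\end{proposition}

\begin{proof}
The functions $\max\{u,\kappa\}$ and $\min\{u,\kappa\}$ define bends, so
$\Pi_i$ is a composition of four bends and of coordinate swaps. Making their
arguments new nodes turns \eqref{Step} into a network with $5N$ nodes and
spectral radius $\rho(\Lambda)^{1/5}$. It has no oblique switches, and
$y^\circ$ and $t$ enter only its offsets, linearly. Hence
Proposition~\ref{BendPropo} applies.

Write $y=S_t(y^\circ)$ and $e_j=\|y_j-y_j^*\|$, and let $\tau$ be the
right-hand side of \eqref{Halving}. At an oblique switch,
\[
v_j-(1-\alpha_j)v_j^\circ-\alpha_jv_j^*
=\alpha_j(v_j-v_j^*)+(1-\alpha_j)(v_j-v_j^\circ).
\]
The projection ensures that $|v_j-v_j^\circ|\leq t$, so this number has
modulus at most $\max\{e_j,t\}$. Consequently, for every gate,
\[
\|\varphi_j^\circ(y_j)-\varphi_j(y_j^*)\|\leq\max\{e_j,\tau\}.
\]

If $\Pi$ is the projection of $\mbb{R}$ onto a segment, then $\Pi a$ lies
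between $a$ and $\Pi b$ for all $a,b$. Hence
$|\Pi a-b|\leq\max\{|a-b|,\,|\Pi b-b|\}$. Since
$\|\Pi_iy_i^*-y_i^*\|\leq\tau$, comparison of \eqref{Step} with
\eqref{Network} gives
\[
e_i\leq\max\Bigl\{\tau,\ \sum_j\lambda_{ij}\max\{e_j,\tau\}\Bigr\}.
\]
Lemma~\ref{MaxLemma} yields \eqref{Halving}.
\end{proof}

\subsection{The starting radius}

The usual bound for the initial error contains the factor $1/(1-\rho)$.
Starting from it would bring $\rho$ back into the number of steps. We
therefore determine the initial error to within a constant factor first.

\begin{proposition}
\label{ApproxPropo}
Given any $y^\circ$ and $0<\varepsilon<1$, a vector $y$ with
$\|y-y^*\|\leq\varepsilon\|y^\circ-y^*\|$ can be computed in
$\mathrm{poly}(N)\log_2(2/\varepsilon)$ operations. For rational data, all
numbers have polynomial length.
\end{proposition}

\begin{proof}
Put $E=\|y^\circ-y^*\|$. For $t>0$ compute $y'=S_{t/2}(S_t(y^\circ))$, and
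answer ``yes'' exactly when $\|y'-y^\circ\|\leq t$. This is an efficient
linear algorithm. By \eqref{Halving}, if $E\leq2t$, then $\|y'-y^*\|\leq t/2$.
If $E>2t$, then $\|y'-y^*\|\leq E-3t/2$, and so $\|y'-y^\circ\|\geq3t/2$. It
follows that
\[
\text{``yes''}\ \Rightarrow\ E\leq3t/2,\qquad\qquad
\text{``no''}\ \Rightarrow\ E>t/2.
\]

Let $\varrho=\|T(y^\circ)-y^\circ\|$ and $C=\|(I-\Lambda)^{-1}\one\|$. Then
$\varrho/2\leq E\leq C\varrho$. If $\varrho=0$, return $y^\circ$. Otherwise
the answer is ``no'' at $t=\varrho/4$ and ``yes'' at $t=2C\varrho$, and
Lemma~\ref{SearchLemma} finds $t_0$ with
\[
t_0/2\leq E\leq3t_0/2.
\]
Now iterate
\[
y^{(0)}=y^\circ,\qquad y^{(k+1)}\gets S_{t_0/2^k}\bigl(y^{(k)}\bigr),
\qquad k=0,1,2,\ldots
\]
By \eqref{Halving} and induction,
$\|y^{(k+1)}-y^*\|\leq t_0/2^k\leq2^{1-k}E$. We stop as soon as
$2^{1-k}\leq\varepsilon$. Only offsets are passed from step to step, which
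gives the statement about lengths.
\end{proof}

\subsection{The exact solution}

It remains to decide which branch each oblique switch takes at $y^*$. We fix
one branch at a time by a proximity estimate, following an idea of
\'E.\,Tardos \cite{Tardos} that was used for discounted games in \cite{HMZ}.
The algorithm is given in Table~\ref{Algo}, where $\delta$ is the least value
of $1-\alpha_j$ over the oblique switches, or $1$ if there are none.

\begin{table}[ht]
\centering
\caption{Exact solution of a network}
\label{Algo}
\medskip
\fbox{\begin{minipage}{0.9\textwidth}
\textsf{Input.} A normalized network \eqref{Network}.\\[2pt]
\textsf{Output.} Its solution $y^*$.\\[2pt]
\textsf{Algorithm.}
\begin{enumerate}
\item In a copy of the network, replace every oblique switch by the affine
gate $(u,v)\mapsto(\alpha_jv+\kappa_j,\,v)$. Compute the solution $y^\circ$ of
this copy by Proposition~\ref{BendPropo}.
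\item If $T(y^\circ)=y^\circ$, return $y^\circ$.
\item By Proposition~\ref{ApproxPropo}, compute $y$ with
$\|y-y^*\|\leq\frac{\delta}{5}\,\|y^\circ-y^*\|$.
\item Choose an oblique switch with the largest value of
$u_j-\alpha_jv_j-\kappa_j$. Replace it in the network by the identity gate,
and go to step~1.
\end{enumerate}
\end{minipage}}
\end{table}

\begin{proposition}
\label{ExactPropo}
The algorithm of Table~\ref{Algo} returns $y^*$ after
$\mathrm{poly}(N)\log_2(2/\delta)$ operations. For rational data, all numbers
have polynomial length.
\end{proposition}

\begin{proof}
Consider one round. If no oblique switch is left, step~2 returns $y^*$.
Otherwise put $\sigma_j=u_j^*-\alpha_jv_j^*-\kappa_j$ for each oblique switch,
and let $\sigma=\max_j\sigma_j^+$. Write $e_j=\|y_j^\circ-y_j^*\|$. The first
output of the affine gate at $y_j^\circ$ differs from that of the switch at
$y_j^*$ by
\[
\bigl|\alpha_j(v_j^\circ-v_j^*)-\sigma_j^+\bigr|
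\ \leq\ \alpha_je_j+(1-\alpha_j)\,\frac{\sigma}{\delta}
\ \leq\ \max\Bigl\{e_j,\frac{\sigma}{\delta}\Bigr\}.
\]
Hence $\|y^\circ-y^*\|\leq\sigma/\delta$ by Lemma~\ref{MaxLemma}.

If the algorithm does not stop at step~2, then $\sigma>0$, and step~3 gives
$\|y-y^*\|\leq\sigma/5$. Each number compared in step~4 is then within
$2\sigma/5$ of the corresponding $\sigma_j$. So the chosen switch has
$\sigma_j\geq\sigma/5>0$. It agrees with the identity at $y_j^*$, and the
replacement preserves the solution.

There are at most $N+1$ rounds. No computed number is carried from one round
to the next, so the lengths remain polynomial.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{MainTheo}]
Construct the network of Proposition~\ref{ReducePropo}. Its unique solvability
gives the existence and uniqueness of $\mbf{x}^*$. Part~(a) is
Proposition~\ref{ApproxPropo} with $y^\circ=0$, and part~(b) is
Proposition~\ref{ExactPropo}.
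\end{proof}


\section{Absolutely regular interval matrices}
\label{HardSect}

The convergence theorem for the subdifferential Newton method in
\cite[\S\,4]{Shary} assumes that the matrix is narrow and that all point
matrices in it are absolutely regular. One may ask whether the second
assumption could replace the contractive splitting in Theorem~\ref{MainTheo}.
For the exact solution it cannot, unless all problems in PPAD are solvable in
polynomial time.

\begin{theorem}
\label{HardTheo}
Finding a formal solution of \eqref{System} is PPAD-hard, even if a solution
is known to exist, $\mbf{A}$ is proper and has no straddling entries, and
every point matrix in $\mbf{A}$ is absolutely regular.
\end{theorem}

\begin{proof}
Let $\clip$ denote the coordinatewise projection onto $[0,1]$. Finding a Nash
equilibrium of a polymatrix game with two actions per player is PPAD-hard
\cite{Rubinstein}. If $s_i$ is the probability that player $i$ takes the first
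action, the payoff advantage of this action is affine in $s$. The equilibria
are therefore the solutions of an equation $s=\clip(a+Bs)$. Introduce
$s'=\clip(\one-s)$ and write $Bs=B^+(\one-s')-B^-s$. With $t=(s,s')$, we see
that it is PPAD-hard to solve
\begin{equation}
\label{Nash}
t=\clip(c-Wt),\qquad W\geq0,\quad t\in\mbb{R}^k.
\end{equation}
A solution always exists by Brouwer's theorem.

Consider the following system in $\mbf{x}^1,\ldots,\mbf{x}^7\in\mbb{KR}^k$,
where a minus sign on the left stands for the coefficient $-1$:
\begin{gather*}
\mbf{x}^2+[0,2]\,\mbf{x}^1=0,\qquad
\mbf{x}^3+\mbf{x}^2=0,\qquad
\mbf{x}^4+\mbf{x}^2-\mbf{x}^3=0,\\
\mbf{x}^5+[0,2]\,\mbf{x}^4=0,\qquad
\mbf{x}^6+\mbf{x}^5=0,\qquad
\mbf{x}^7-\mbf{x}^5=0,\\
\mbf{x}^1+\tfrac14W\mbf{x}^6+\tfrac14W\mbf{x}^7=[\one-c,\ c].
\end{gather*}
Let $m^i$ and $r^i$ be the midpoints and radii of a formal solution. The fifth
and sixth equations give $m^6+m^7=0$ and $r^6=r^7=-r^5$. Hence
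$m^1=\frac12\one$. By \eqref{ProdSign}, the midpoint of $[0,2]\,\mbf{x}^1$ is
\[
t:=(r^1+\tfrac12\one)^+-(r^1-\tfrac12\one)^+=\clip(r^1+\tfrac12\one).
\]
The first three equations give $m^4=2t\geq0$ and $r^4=0$. So the radius of
$[0,2]\,\mbf{x}^4$ is $2t$, and $r^6=r^7=2t$. The last equation now gives
$r^1+\frac12\one=c-Wt$, and thus $t$ solves \eqref{Nash}. Conversely, a
solution $t$ of \eqref{Nash} determines $\mbf{x}^1$ by these formulas, and the
first six equations extend it to a formal solution.

Let $Q$ be any point matrix in the matrix of this system. If $Q\xi=0$, then
$\xi^6+\xi^7=0$, so $\xi^1=0$, and $\xi^2,\ldots,\xi^7$ vanish in turn. If
$|Q|\xi=0$, then $\xi^2+\xi^3=0$, so $\xi^4=0$, and
$\xi^5,\xi^6,\xi^7,\xi^1,\xi^2,\xi^3$ vanish in turn. Hence $Q$ is absolutely
regular.
\end{proof}


\section{Examples}

Both examples can be checked by hand. In each of them $0<q<1$.

\begin{example}
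The equation $x=[-q/2,\,q]\,x+[0,1]$ has $\rho=q$, $\delta=1/2$ and the formal
solution
\[
\mbf{x}^*=\Bigl[-\frac{q}{2(1-q)},\ \frac1{1-q}\Bigr].
\]
After $k$ steps of the stationary iteration from zero, the upper endpoint has
relative error $q^k$. The network has two oblique switches,
$u\gets\max\{u,v/2\}$ and $v\gets\max\{v,u/2\}$. Their gaps $\sigma_j$ at the
solution are $-1/2$ and $3/(4(1-q))$. The first round of the algorithm in
Table~\ref{Algo} replaces the second switch by the identity. The second round
returns the exact solution, for every $q$.
\end{example}

\begin{example}
\label{ProjExample}
The projection in \eqref{Step} cannot be omitted. The one-node network
\[
u=q\max\{u,v/2\}-1,\qquad v=q\max\{u,v/2\}+1
\]
has the solution $v^*=2/(2-q)$, $u^*=v^*-2$, so that $\|y^*\|<2$. Freezing at
$y^\circ=0$ without projection gives $v=1/(1-q)$, which is unbounded as
$q\to1$. With the projection, $S_1(0)=(q-1,\,1)$. Its error is $q/(2-q)<1$, in
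agreement with \eqref{Halving}.
\end{example}

The nested parametric searches make the degree of the polynomial $p$ high. We
have not tried to lower it, and we make no claim about practical speed. The
question left open is whether the factor $\log(2/\delta)$ can be removed from
Theorem~\ref{MainTheo}(b). It arises only in Proposition~\ref{ExactPropo}.


\end{document}
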